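# How Many Cameras Determine a Generic Low-Rank Scene?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $m\times n$ matrix $X$ of rank $r$ from noiseless images $Z_l=F_lXG_l$, $l=1,\dots,L$, where the scene $X$ and the operators $F_l,G_l$ are generic. We identify one number, the optimal value of an eigenvalue problem for weighted sums of projections, that governs identifiability for all image sizes. The solution set is finite exactly when this number is nonnegative, and it is a single point when the number is positive. For cameras of equal size, the least number that guarantees uniqueness is either the counting bound or one more. When every image has at least $r$ rows and $r$ columns, we decide uniqueness in closed form, and the answer involves generalized Fibonacci numbers. For three such cameras, we recover $X$ in polynomial time whenever the generic solution is unique.

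## I. INTRODUCTION

### A. Motivation

Among the problems that motivate parametric bilinear message passing, Parker and Schniter [1, eq. (4)] list spatial-spectral data fusion:

$$Z_l=F_l\,BC\,G_l,\qquad l=1,\dots,L. \tag{1}$$

The scene $X=BC$ has $m$ bands, $n$ pixels, and rank $r$. Camera $l$ applies a known spectral operator $F_l$ of size $p_l\times m$ and a known spatial operator $G_l$ of size $n\times q_l$, where $1\le p_l\le m$ and $1\le q_l\le n$. No camera is required to have full resolution in either domain.

For other models, [1] measures its algorithm against *counting bounds*, which compare the number of equations with the number of unknowns. We ask what the corresponding limit is for (1): **which collections of cameras determine the scene?**

Counting does not settle this question. Take $r=3$ and three generic cameras with $3\times3$ images. Each of the following scenes has 27 degrees of freedom and yields 27 measurements.

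1. A $4\times8$ scene lies on a curve of solutions.
2. A $5\times7$ scene is the only solution.
3. A $6\times6$ scene is one of finitely many complex solutions, but not the only one.

### B. Approach

Let $\mathcal X$ be the set of complex matrices $X'$ of rank at most $r$ with $F_lX'G_l=Z_l$ for all $l$. We define the *margin*

$$\mu\triangleq\max_{P_1,\dots,P_L}\ \lambda_{\min}\Big(\sum_{l=1}^L q_lP_l-\operatorname{Diag}(nI_r,\;rI_{m-r})\Big), \tag{2}$$

where $P_l$ ranges over the orthogonal projections of rank $p_l$ on $\mathbb R^m$. Taking a trace shows that $\mu\ge0$ implies the counting bound $\sum_l p_lq_l\ge r(m+n-r)$. For generic scenes and cameras, we prove the following.

- **Arbitrary sizes (Theorem 1).** The set $\mathcal X$ is infinite if $\mu<0$, finite if $\mu=0$, and equal to $\{X\}$ if $\mu>0$. We also find its dimension.
- **Images at least $r\times r$ (Theorems 2 and 3).** We decide finiteness and uniqueness in closed form, including at $\mu=0$. We give a polynomial-time algorithm for an explicit range of sizes, which includes every uniquely solvable case with $L\le3$.
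- **Equal sizes (Theorem 4).** One camera beyond the counting bound always gives uniqueness, and that camera is sometimes needed.

We do not decide uniqueness in general when $\mu=0$ and some image has fewer than $r$ rows or columns. Our positive results concern generic operators, so a particular blur or spectral response may do worse.

The proofs rest on two observations. First, to first order, the rank constraint acts as one more generic camera. Second, any other solution, however far from $X$, produces a first-order ambiguity of a modified instance. The modification preserves enough structure for a dimension count to control all solutions.

### C. Relation to Previous Work

Consider first independent *scalar* measurements. There, $r(m+n-r)+1$ generic measurements determine a generic matrix [2], even if the measurement matrices have rank one [3]. This is the case $p_l=q_l=1$ of (1). In a larger image the entries share their row and column operators, and the examples above show that the conclusion changes.

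Next consider *two complementary cameras*, one with all bands and one with all pixels. Exact recovery is treated in [4] for matrices and in [5] for Tucker models. We know of no earlier necessary and sufficient condition for (1) with an arbitrary number of cameras of arbitrary sizes.

Our tools come from the theory of generic quiver representations [6], [7] and from Horn's eigenvalue problem [8]–[11]. Once the rank constraint is recognized as a camera, the *dimension* of $\mathcal X$ follows from Schofield's formula [6, Thm. 5.4]. Lemmas 1 and 2 are variants of known arguments, which we prove in the form needed here. The exceptional ratios of Section IV-B go back to Kac [12] and also govern the linear rank problem in [13]. Lemma 4 is related to the description of sums of projections in [14].

These linear results do not exclude isolated second solutions. Our main contribution is to determine when such solutions occur. Trading a second solution for an infinitesimal one resembles the averaging method of rigidity theory [15]. The algorithm uses noncommutative rank computation [16], through a reduction of the kind given in [17].

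### D. Organization and Notation

Section II collects background. Section III treats arbitrary cameras, and Section IV treats special configurations. Section V works out examples, and Section VI concludes. Three longer derivations are in the appendices.

*Notation:* We write $x_+=\max(x,0)$. Spaces and dimensions are complex unless stated otherwise. *Generic* means outside a proper algebraic subset. A generic property holds with probability one when the entries of $B,C,F_l,G_l$, real or complex, have a joint density.

## II. PRELIMINARIES

### A. The Rank Constraint as a Camera

Let $p_0=m-r$ and $q_0=n-r$. Choose $F_0$ of size $p_0\times m$ with $\ker F_0=\operatorname{im}X$, and $G_0$ of size $n\times q_0$ with $\operatorname{im}G_0=\ker X$. The tangent space to the rank-$r$ matrices at $X$ is $\{D:F_0DG_0=0\}$.

For a polynomial map on an irreducible variety, a generic fiber has pure dimension equal to the generic nullity of the differential. Moreover, any prescribed dense open set is dense in that fiber. Thus, generically, the matrices of rank exactly $r$ are dense in $\mathcal X$, and

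$$\dim\mathcal X=\dim\{D: F_lDG_l=0,\ l=0,\dots,L\}. \tag{3}$$

### B. Quiver Representations

A *quiver* is a finite directed graph. A *representation* $V$ assigns a space $V(x)$ to each vertex and a linear map $V_a:V(x)\to V(y)$ to each arrow $a:x\to y$. Its dimension is the vector $(\dim V(x))_x$. For two representations, define

$$\partial_{V,W}:\bigoplus_x\operatorname{Hom}(V(x),W(x))\to\bigoplus_{a:x\to y}\operatorname{Hom}(V(x),W(y)),\qquad \phi\mapsto(W_a\phi_x-\phi_yV_a)_a.$$

Its kernel is $\operatorname{Hom}(V,W)$ and its cokernel is $\operatorname{Ext}(V,W)$. If $V,W$ have dimensions $\alpha,\beta$, then

$$\langle V,W\rangle=\langle\alpha,\beta\rangle\triangleq\sum_x\alpha_x\beta_x-\sum_{a:x\to y}\alpha_x\beta_y=\dim\operatorname{Hom}(V,W)-\dim\operatorname{Ext}(V,W).$$

We use three standard facts [6, §§3, 5].

**(Q1)** A short exact sequence in either argument gives a six-term exact sequence of Hom and Ext. In particular, $\operatorname{Ext}(V,W)$ surjects onto $\operatorname{Ext}(V',W/W')$ for subrepresentations $V'\subseteq V$ and $W'\subseteq W$.

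**(Q2)** If $V$ is generic, then $\operatorname{Ext}(V',V/V')=0$ for every subrepresentation $V'$. Conversely, if some pair of representations of dimensions $\eta,\gamma$ has vanishing Ext, then every representation of dimension $\eta+\gamma$ has a subrepresentation of dimension $\eta$.

To see this, note that the pairs $(V',V)$ of fixed dimensions form a smooth irreducible variety. Its projection to $V$ is proper, and the differential has cokernel $\operatorname{Ext}(V',V/V')$. Generic smoothness gives the first claim, and properness gives the second.

**(Q3)** Let $N$ be the dimension of the space of pairs $(V,W)$ of dimensions $\alpha,\beta$. The set $\mathcal Z_\gamma$ of triples $(V,W,\phi)$ with $\phi\in\operatorname{Hom}(V,W)$ and $\operatorname{rank}\phi_x=\gamma_x$ is irreducible, of dimension $N+g(\gamma)$, where

$$g(\gamma)\triangleq\langle\alpha,\beta\rangle-\langle\alpha-\gamma,\beta-\gamma\rangle.$$

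Indeed, $\phi_x$ has $\alpha_x\beta_x-(\alpha_x-\gamma_x)(\beta_x-\gamma_x)$ parameters. For fixed $\phi$, the arrow $a:x\to y$ imposes $\alpha_x\beta_y-(\alpha_x-\gamma_x)(\beta_y-\gamma_y)$ independent linear conditions. In bases adapted to $\phi$, the representations $\ker\phi$, $\operatorname{im}\phi$, and $\operatorname{coker}\phi$ are unconstrained.

### C. A Bound on $g(\gamma)$

**Lemma 1.** *Let $V$ and $W$ each satisfy the first assertion of (Q2). Suppose that $V$ has a subrepresentation $K$ of dimension $\alpha-\gamma$, and that $W$ has a subrepresentation $M$ of dimension $\gamma\ne0$. Then there are a subrepresentation $W'\supseteq M$ of $W$ and a nonzero quotient $V'$ of $V$ such that*

$$g(\gamma)\le\langle V,W'\rangle,\qquad g(\gamma)\le\langle V',W\rangle.$$

*Proof.* Among the $W'\supseteq M$ that maximize $\langle K,W'\rangle$, take one of largest total dimension. Suppose a homomorphism $V/K\to W/W'$ has image $R\neq0$. Since $R$ is a quotient of $V/K$, facts (Q1) and (Q2) give $\operatorname{Ext}(K,R)=0$. Hence $\langle K,R\rangle\ge0$, and the preimage of $R$ in $W$ contradicts the choice of $W'$.

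Therefore $\operatorname{Hom}(V/K,W/W')=0$, so $\langle V/K,W\rangle\le\langle V/K,W'\rangle$. It follows that

$$g(\gamma)=\langle V/K,W\rangle+\langle K,M\rangle\le\langle V/K,W'\rangle+\langle K,W'\rangle=\langle V,W'\rangle.$$

Transposing all maps gives the second inequality. ∎

If the generic pair has $\dim\operatorname{Hom}(V,W)=h>0$, then $N+h\le N+g(\gamma)$ for the generic rank vector $\gamma$. Since $\operatorname{Hom}(V,W')\subseteq\operatorname{Hom}(V,W)$, Lemma 1 recovers Schofield's formula for a generic pair:

$$\dim\operatorname{Hom}(V,W)=\max_{0\subseteq W'\subseteq W}\langle V,W'\rangle. \tag{4}$$

## III. IDENTIFIABILITY FOR ARBITRARY CAMERAS

### A. The Margin as a Count on Subspaces

For a subspace $S\subseteq\mathbb C^m$, define

$$\delta(S)\triangleq n\dim S-\sum_{l=0}^Lq_l\dim F_lS,\qquad \Delta\triangleq\max_{S\ne0}\delta(S).$$

Here $\delta(S)$ counts unknowns minus equations in (3) when the columns of $D$ are restricted to $S$. Consequently,

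$$\dim\mathcal X\ge\Delta. \tag{5}$$

Appendix A shows that the generic value of $\Delta$ depends only on the sizes, and proves the following.

**Lemma 2.** *Generically, $\mu=-\max_{S\neq0}\delta(S)/\dim S$. In particular, $\mu$ and $-\Delta$ have the same sign.*

### B. From Second Solutions to Homomorphisms

**Lemma 3.** *Generically, the set of rank-$r$ solutions other than $X$ is either empty or has dimension at most $\Delta$.*

*Proof.* Use the star quiver with center $\bullet$ and one arrow from each of the leaves $0,\dots,L$. Let $V(\bullet)=\mathbb C^n$ and $V_l=G_l$. Let $W(\bullet)=\mathbb C^m$, and let the columns of $W_l$ be a basis of $\ker F_l$. Thus $\operatorname{im}V_0=\ker X$ and $\operatorname{im}W_0=\operatorname{im}X$.

The set $\mathcal X$ is determined by the triple $(V,W,X)$, and these triples form an irreducible variety of dimension $N+r^2$. Suppose that, on a dense open set of triples, the other rank-$r$ solutions form a nonempty set of dimension $e$. Shrink this open set so that $V$ and $W$ are generic.

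Let $\mathcal Y$ consist of a triple from this open set, another rank-$r$ solution $X'$, and a basis $\widetilde W_0$ of $\operatorname{im}X'$. Then

$$\dim\mathcal Y=N+e+2r^2.$$

Let $\widetilde W$ be $W$ with $W_0$ replaced by $\widetilde W_0$, and put $D=X'-X\ne0$. We have $F_lDG_l=0$ for $l\ge1$, and

$$D\ker X=X'\ker X\subseteq\operatorname{im}X'.$$

So $D$ is the central component of a unique homomorphism $\phi:V\to\widetilde W$.

The resulting map $\mathcal Y\to\bigcup_\gamma\mathcal Z_\gamma$ has fibers of dimension at most $2r^2$. Indeed, given $(V,\widetilde W,\phi)$, the matrix $X'$ maps into $\operatorname{im}\widetilde W_0$ and agrees with $D$ on $\operatorname{im}V_0$. This leaves $r^2$ parameters. Then $X=X'-D$ is determined, and the basis $W_0$ contributes another $r^2$. By (Q3), some rank vector $\gamma\ne0$ that occurs satisfies $e\le g(\gamma)$.

Fix a point of $\mathcal Y$ with this rank vector. The kernel of $\phi$ is a subrepresentation of $V$ of dimension $\alpha-\gamma$. Its image is a subrepresentation of $\widetilde W$, with central space $S=\operatorname{im}D$. Since $\operatorname{im}X+S=\operatorname{im}X'+S$, we have

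$$\dim(S\cap\operatorname{im}X)=\dim(S\cap\operatorname{im}X')\ge\gamma_0.$$

Hence the *original* representation $W$ also has a subrepresentation of dimension $\gamma$, with central space $S$.

Lemma 1 now gives $W'\subseteq W$, with central space $S'\supseteq S\ne0$, such that $e\le\langle V,W'\rangle$. Because $\dim W'(l)\le\dim(S'\cap\ker F_l)$,

$$\langle V,W'\rangle=n\dim S'-\sum_{l=0}^Lq_l\big(\dim S'-\dim W'(l)\big)\le\delta(S')\le\Delta.\qquad∎$$

### C. Summary

Combining Section II-A, inequality (5), and Lemmas 2 and 3 gives our main result.

**Theorem 1.** *For generic $X$ of rank $r$ and generic $F_l,G_l$:*

*(a) If $\mu<0$, then $\dim\mathcal X=\Delta>0$.*

*(b) If $\mu=0$, then $\mathcal X$ is finite.*

*(c) If $\mu>0$, then $\mathcal X=\{X\}$.*

The failure in (a) cannot be repaired by designing the cameras, because special operators can only increase the nullity in (3). For any real cameras, the constant-rank theorem then gives a continuum of real solutions through a generic real scene. If $B$ and $C$ are entrywise positive, the nearby solutions have positive factors too.

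The margin is also computable. The possible spectra of a sum of two Hermitian matrices with prescribed spectra are described by the linear hive inequalities of [9], which have $O(m^2)$ variables. Chaining these descriptions expresses (2) as a linear program with $O(Lm^2)$ variables, whatever the number of pixels. Appendix A shows that allowing complex projections does not change $\mu$.

## IV. EXAMPLE CAMERA CONFIGURATIONS

### A. Single-Band Cameras

Suppose that every $p_l=1$, and order the cameras so that $q_1\ge\dots\ge q_L$. Put $d_i=n$ for $i\le r$ and $d_i=r$ for $r<i\le m$.

**Corollary 1.** *Generically, $\mathcal X$ is finite if and only if*

$$\sum_{l>k}q_l\ge\sum_{i>k}d_i\qquad\text{for }k=0,\dots,m-1.$$

*If all these inequalities are strict, then $\mathcal X=\{X\}$.*

*Proof.* For necessity, take the trace in (2) over an $(m-k)$-dimensional subspace annihilated by $P_1,\dots,P_k$.

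For sufficiency, increase $d_1$ until $\sum_i d_i=\sum_l q_l$. Then $d$, padded with zeros, majorizes $q$. The Schur–Horn theorem gives rank-one projections with $\sum_l q_lP_l=\operatorname{Diag}(d)$, so $\mu\ge0$. In the strict case, apply the same argument to $d_i+\epsilon$. ∎

With every $q_l=1$, this recovers the bound $L\ge r(m+n-r)+1$ of [3].

### B. Images of Size at Least $r\times r$

Suppose that $p_l,q_l\ge r$ for all $l$, and define

$$w=L-1,\qquad s=\Big(m-r-\sum_{l=1}^L(p_l-r)\Big)_+,\qquad t=\Big(n-r-\sum_{l=1}^L(q_l-r)\Big)_+.$$

For $w\ge2$, let $u_0=0$, $u_1=1$, and $u_{k+1}=wu_k-u_{k-1}$, and set

$$\mathcal R_w=\{x:x(w-x)\ge1\}\ \cup\ \Big\{\frac{u_k}{u_{k+1}},\ w-\frac{u_k}{u_{k+1}}:k\ge0\Big\}.$$

Put $\mathcal R_0=\{0\}$ and $\mathcal R_1=\{0,1\}$. Each $\mathcal R_w$ is a closed subset of $[0,w]$, is symmetric under $x\mapsto w-x$, and contains every integer in $[0,w]$.

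**Theorem 2.** *Let the scene and cameras be generic, with $p_l,q_l\ge r$.*

*(a) $\mathcal X$ is finite if and only if some $x\in\mathcal R_w$ satisfies $s/r\le x\le w-t/r$.*

*(b) If $\mathcal X$ is finite, then $\mathcal X=\{X\}$ unless both $s+t=wr$ and $st\ge r^2$.*

*(c) If $s+t=wr$ and $st\ge r^2$, then $\mathcal X$ is finite and has at least two elements. A second real solution exists on a nonempty open set of real instances.*

*1) Reduction to $r\times r$ images.* Generically each $Z_l$ has rank $r$. Every solution therefore has its range in $\bigcap_lF_l^{-1}(\operatorname{im}Z_l)$. Modulo $\operatorname{im}X$, this space is cut out by $\sum_l(p_l-r)$ generic equations, so it has dimension $r+s$. These equations involve only the components of $F_l$ transverse to $\operatorname{im}Z_l$, so the remaining components stay generic.

Treating the rows in the same way, we obtain a generic instance with an $(r+s)\times(r+t)$ scene and $r\times r$ images. After changes of basis,

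$$X=\begin{bmatrix}I_r&0\\0&0\end{bmatrix},\qquad F_l=\begin{bmatrix}I_r&W_l\end{bmatrix},\qquad G_l=\begin{bmatrix}I_r\\V_l\end{bmatrix},\qquad W_L=0,\quad V_L=0.$$

Camera $L$ forces every solution to have the form $X'=\begin{bmatrix}I\\ \phi_1\end{bmatrix}\begin{bmatrix}I&-\phi_2\end{bmatrix}$. The other cameras require

$$(I+W_l\phi_1)(I-\phi_2V_l)=I,\qquad l=1,\dots,w. \tag{6}$$

We regard $V=(V_l)$ and $W=(W_l)$ as generic representations of the quiver with $w$ arrows from vertex 1 to vertex 2. Their dimensions are $\alpha=(r,t)$ and $\beta=(s,r)$. The linearization of (6) at $\phi=0$ is $\partial_{V,W}\phi=0$, so $\dim\mathcal X=\dim\operatorname{Hom}(V,W)$.

*2) Subrepresentations.* For $s,t\le wr$, let $\sigma$ and $\tau$ be the smallest elements of $\mathcal R_w$ that are at least $s/r$ and $t/r$, respectively. We use the known structure of a generic representation $W$ of dimension $(s,r)$ [12, Thm. 4], [6, Thm. 6.1]. Call $b_1/b_2$ the *ratio* of a representation of dimension $(b_1,b_2)$.

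If $s/r\in\mathcal R_w$, then $W$ is semistable, meaning that no subrepresentation has a larger ratio. Otherwise, $W$ is the direct sum of two semistable representations whose ratios are the neighbors of $s/r$ in $\mathcal R_w$. For $w\le1$ this is elementary. Applying the statement also to the transpose of $V$ gives

$$\max_{0\ne W'\subseteq W}\frac{b_1}{b_2}=\sigma,\qquad\max_{V\twoheadrightarrow V'\ne0}\frac{a_2}{a_1}=\tau, \tag{7}$$

where $W'$ and $V'$ have dimensions $(b_1,b_2)$ and $(a_1,a_2)$. Moreover,

$$\langle V,W'\rangle=r\big(b_1-(w-t/r)b_2\big),\qquad\langle V',W\rangle=r\big(a_2-(w-s/r)a_1\big). \tag{8}$$

*3) Proof of Theorem 2.* By (4), $\mathcal X$ is finite exactly when $\langle V,W'\rangle\le0$ for all $W'$. Taking $W'=W$ requires $s+t\le wr$. Given this, (7) and (8) turn the condition into $\sigma\le w-t/r$. This proves (a).

For (b), first suppose that $s+t<wr$. The point $x$ in (a) differs from at least one endpoint of its interval. Hence $\sigma<w-t/r$ or $\tau<w-s/r$. By (8), either every nonzero $W'$ has $\langle V,W'\rangle<0$, or every nonzero quotient $V'$ has $\langle V',W\rangle<0$.

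Suppose that a generic pair nevertheless has a solution $\phi\ne0$ of (6). Put $\widetilde V_l=V_l(I+W_l\phi_1)$. The two factors in (6) are inverses and therefore commute, which gives $W_l\phi_1=\phi_2\widetilde V_l$. Thus $\phi\in\operatorname{Hom}(\widetilde V,W)$.

The map $(V,W,\phi)\mapsto(\widetilde V,W,\phi)$ is injective, since $I+W_l\phi_1$ is invertible. Its domain has dimension at least $N$, so some rank vector $\gamma\neq0$ that occurs has $g(\gamma)\ge0$. Finally, $\widetilde V_l=V_l$ on $\ker\phi_1$, so $\ker\phi$ is a subrepresentation of $V$ itself. This contradicts Lemma 1.

If instead $s+t=wr$ and $st<r^2$, then (a) gives $\sigma=s/r$ and $\tau=t/r$. Uniqueness follows from Theorem 3 below. Part (c) is proved in Appendix B. ∎

### C. Polynomial-Time Recovery

**Theorem 3.** *Suppose that $p_l,q_l\ge r$, that $s,t\le wr$, and that $\sigma\tau<1$. Then, generically, $\mathcal X=\{X\}$. For generic rational data, $X$ can be computed in deterministic polynomial time.*

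*Proof.* The reduction to $r\times r$ images uses only linear algebra on the data. In the reduced instance, form

$$\Omega_l=G_lZ_l^{-1}F_l-G_LZ_L^{-1}F_L,\qquad l=1,\dots,w.$$

These matrices define a representation $\Omega$ of dimension $(r+s,r+t)$. Every solution satisfies $X'G_lZ_l^{-1}F_lX'=X'$, as one sees by factoring $X'$. Hence $X'\Omega_lX'=0$, and $(\operatorname{im}X',\ker X')$ is a subrepresentation of dimension $(r,t)$.

In the normal form above,

$$\Omega_l=\begin{bmatrix}0&W_l\\V_l&V_lW_l\end{bmatrix}.$$

So the true scene gives the subrepresentation $V$, with quotient $W$.

Choose positive integers $e_1,e_2=O(m+n)$ with $\sigma<e_2/e_1<1/\tau$, where $1/0=\infty$. The mediant of the two fractions in (7) will do. Put $f(U)=e_1\dim U(1)-e_2\dim U(2)$. By (7), $f$ is positive on nonzero quotients of $V$ and negative on nonzero subrepresentations of $W$. For every $U\subseteq\Omega$,

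$$f(U)=f(V)-f\big(V/(U\cap V)\big)+f\big((U+V)/V\big).$$

Thus $V$ is the unique maximizer of $f$. Every solution gives the same value of $f$, so every solution has the range and kernel of $X$. If $B$ is a basis of this range and $C$ is an $r$-row matrix with this kernel, the solution must equal

$$B(F_LB)^{-1}Z_L(CG_L)^{-1}C.$$

It remains to compute the maximizer. Given a rational matrix space $\mathcal B$, the algorithm of [16, Thm. 1.5] finds in deterministic polynomial time a subspace $E$ maximizing $\dim E-\dim\mathcal BE$. Rectangular matrices are handled by padding with zeros. Apply it to $\mathcal B=\operatorname{span}\{\Omega_l\}\otimes\mathbb Q^{e_2\times e_1}$.

Any $E$ has the same image as the smallest space $E_0\otimes\mathbb Q^{e_1}$ containing it. On such a space, the objective equals $f(E_0,\sum_l\Omega_lE_0)$. The algorithm therefore yields $\operatorname{im}X$, and $\ker X=\sum_l\Omega_l\operatorname{im}X$. ∎

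For $L=3$, finiteness means $\sigma+\tau\le2$. This implies $\sigma\tau<1$ unless $s=t=r$, in which case uniqueness fails by Theorem 2(c). For $L\le2$, finiteness implies $\sigma\tau=0$. So Theorem 3 covers every generically unique case with at most three such cameras.

### D. Cameras of Equal Size

Now let every image have size $p\times q$, with no restriction relative to $r$. The $a\times b$ matrices of rank at most $r$ have $\operatorname{dof}(a,b)=ab-(a-r)_+(b-r)_+$ degrees of freedom. Counting bands, pixels, and degrees of freedom gives

$$L_0\triangleq\left\lceil\max\Big\{\frac mp,\ \frac nq,\ \frac{\operatorname{dof}(m,n)}{\operatorname{dof}(p,q)}\Big\}\right\rceil.$$

**Theorem 4.** *For a generic scene and generic cameras of equal size, $\mathcal X$ is infinite if $L<L_0$, and $\mathcal X=\{X\}$ if $L\ge L_0+1$.*

The proof uses the following estimate from Appendix C.

**Lemma 4.** *Let $F_1,\dots,F_L:\mathbb C^k\to\mathbb C^p$ be generic, with $p\le k\le Lp$. Every subspace $S\ne0$ satisfies*

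$$\sum_{l=1}^L\dim F_lS>\frac{(L-1)p}{k}\dim S.$$

*Proof of Theorem 4.* If $Lp<m$, the $F_l$ have a common null vector $v$. We may then add $vc^{\mathsf T}$ to $X$ for any $c^{\mathsf T}$ in its row space. The case $Lq<n$ is symmetric. If $L\operatorname{dof}(p,q)<\operatorname{dof}(m,n)$, generic fibers have positive dimension.

For sufficiency, we may take $L=L_0+1$. First suppose that $p,q\ge r$. The three inequalities defining $L_0$ show that

$$m-r-L_0(p-r),\qquad n-r-L_0(q-r),$$

and their sum are each at most $(L_0-1)r$. Since $w=L_0$, we obtain $s+t\le(w-1)r$. The interval in Theorem 2(a) then contains an integer, and Theorem 2(b) gives uniqueness.

Otherwise, after transposing if necessary, $p<r$ and $\operatorname{dof}(p,q)=pq$. For $S\ne0$, put

$$j=\dim S,\qquad u=\dim(S\cap\operatorname{im}X),\qquad x=\max(j/m,\,u/r).$$

Apply Lemma 4 on $\mathbb C^m$ and, when $u>0$, on $\operatorname{im}X$. This gives

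$$q\sum_{l=1}^L\dim F_lS>L_0\,pq\,x\ge\big(rm+r(n-r)\big)x\ge rj+(n-r)u.$$

Because $\dim F_0S=j-u$, this says that $\delta(S)<0$. Hence $\mu>0$, and Theorem 1(c) applies. ∎

## V. WORKED EXAMPLES

With three cameras, $\mathcal R_2=\{1\}\cup\{1\pm1/k:k\ge1\}$. Table I applies Theorem 2 to three $r\times r$ images. Every row has $L_0=3$, so both possibilities left by Theorem 4 occur.

**Table I.** Generic solution sets for three $r\times r$ images.

| $r$ | Scene | Measurements | Degrees of freedom | $[s/r,\ 2-t/r]$ | $\mathcal X$ |
|---|---|---|---|---|---|
| 3 | $4\times8$ | 27 | 27 | $\{1/3\}$ | infinite |
| 3 | $5\times7$ | 27 | 27 | $\{2/3\}$ | one point |
| 3 | $6\times6$ | 27 | 27 | $\{1\}$ | finite, at least two points |
| 10 | $11\times26$ | 300 | 270 | $[1/10,\ 2/5]$ | infinite |

In the first row, the span $S$ of the three lines $\ker F_l$ has $\delta(S)=24-18-5=1$, which exhibits the obstruction. The second and third rows both have $\mu=0$, so the margin alone cannot decide uniqueness there. The last row shows that surplus measurements need not help.

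With four $r\times r$ images, exactly as many measurements as degrees of freedom, and $m\le n$, the generic solution is unique precisely when

$$\frac{m-r}{r}\in\Big\{0,\ \frac13,\ \frac38,\ \frac8{21},\ \frac{21}{55},\ \dots\Big\}.$$

These are ratios of alternate Fibonacci numbers.

## VI. CONCLUSION

For the noiseless fusion model with generic scenes and cameras, we determined the dimension of the solution set for all sizes and showed that a positive margin implies uniqueness. Equal-size cameras exceed the counting bound by at most one. For images of size at least $r\times r$, we classified uniqueness completely and gave a polynomial-time algorithm when $\sigma\tau<1$. Uniqueness at zero margin for smaller images, and stability under noise, remain open.

## APPENDIX A: PROOF OF LEMMA 2

Call $(j;a_0,\dots,a_L)$ *unavoidable* if every tuple of complex matrices $F_0,\dots,F_L$ of the given sizes admits a $j$-dimensional subspace $S$ with $\dim F_lS\le a_l$. The tuples admitting such a subspace form an algebraic set, because the Grassmannian is projective. There are finitely many profiles. So, for a generic tuple, the profile of every subspace is unavoidable, and $\Delta$ depends only on the sizes.

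Let $P_0$ range over projections of rank $m-r$, and put $H=\sum_{l=0}^Lq_lP_l$. The matrix $nI-q_0P_0$ ranges over the orthogonal conjugates of the diagonal matrix in (2). Hence $\mu+n=\max\lambda_{\min}(H)$. If $q_0=0$, we omit the index 0.

*Upper bound.* Take any projections, real or complex, and write $P_l=F_l^{\mathsf H}F_l$. Given an unavoidable profile, choose a corresponding $S$, with orthogonal projection $\Pi$. Then

$$j\lambda_{\min}(H)\le\operatorname{tr}(\Pi H)\le\sum_lq_la_l.$$

Therefore $\mu\le-\max_{S\ne0}\delta(S)/\dim S$.

*Lower bound.* Following the norm-square method of [18], choose real projections that minimize $\operatorname{tr}H^2$. Stationarity under rotations of each $P_l$ gives $[H,P_l]=0$. Let $E$ be the eigenspace of $H$ for its least eigenvalue $\lambda$. Then

$$\lambda\dim E=\sum_lq_l\dim P_lE.$$

It suffices to show that the profile of $E$ is unavoidable.

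We claim that the following map is onto:

$$\operatorname{Hom}(E,E^\perp)\to\bigoplus_l\operatorname{Hom}(E\cap\ker P_l,\ E^\perp\cap\operatorname{im}P_l),\qquad Y\mapsto\big(P_lY(I-P_l)\big)_l. \tag{9}$$

If it is not, its adjoint has a nonzero kernel. That is, there are real maps $Y_l=P_lY_l(I-P_l)$ from $E$ to $E^\perp$, extended by zero on $E^\perp$, that are not all zero and satisfy $\sum_lY_l=0$.

Put $A_l=(Y_l^{\mathsf T}-Y_l)/q_l$ and replace $P_l$ by $e^{\epsilon A_l}P_le^{-\epsilon A_l}$. The first-order change in $H$ is $\sum_l(Y_l+Y_l^{\mathsf T})=0$, and

$$H(\epsilon)=H+\epsilon^2\sum_l\frac{Y_l^{\mathsf T}Y_l-Y_lY_l^{\mathsf T}}{q_l}+O(\epsilon^3).$$

Whenever $Y_l\ne0$,

$$\operatorname{tr}(HY_l^{\mathsf T}Y_l)=\lambda\|Y_l\|_F^2<\operatorname{tr}(HY_lY_l^{\mathsf T}).$$

So $\operatorname{tr}H^2$ decreases, a contradiction. This proves the claim.

Parametrize subspaces near $E$ as graphs of maps $Y:E\to E^\perp$. Each condition $\dim F_lS\le\dim P_lE$ is locally the vanishing of a Schur complement, and (9) is the joint derivative of these complements in $Y$. By the holomorphic implicit function theorem, every nearby complex tuple admits such an $S$. An algebraic set with nonempty interior is the whole space, so the profile is unavoidable. ∎

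## APPENDIX B: PROOF OF THEOREM 2(c)

Assume $s+t=wr$ and $st\ge r^2$. Then $w\ge2$ and $s/r\in\mathcal R_w$, so $\mathcal X$ is finite. After transposing, we may assume $s\le t$, which gives $t\ge r$.

The map $\partial_{V,W}$ is square, and $J(V,W)\triangleq\det\partial_{V,W}$ is not identically zero. We will find an instance at which $\phi=0$ is a double root of (6), and then perturb it.

*Step 1: A component of $J=0$ that projects onto both factors.* Let $\gamma^\circ=(\min(r,s),r)$. Every $W$ has a subrepresentation of this dimension. We claim that every $V$ has a quotient of this dimension.

If $s\ge r$, take the quotient by any subrepresentation of dimension $(0,t-r)$. If $s<r$, then $\gamma^\circ=\beta$. Put $\eta=\alpha-\beta=(r-s,t-r)$, so that $\langle\eta,\beta\rangle=st-r^2\ge0$. By (7), every subrepresentation $W'$ of a generic $W$ satisfies

$$\langle\eta,W'\rangle\le(b_2/r)\langle\eta,\beta\rangle\le\langle\eta,\beta\rangle.$$

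Formula (4) then shows that a generic pair of dimensions $\eta,\beta$ has vanishing Ext. The claim follows from (Q2).

Every representation of dimension $\gamma^\circ$ is both a subrepresentation of some $W$ and a quotient of some $V$, by taking direct sums. Thus $\mathcal Z_{\gamma^\circ}$ projects onto all $V$ and onto all $W$. It is irreducible, and $J$ vanishes on it. Its image therefore lies in an irreducible component $\mathcal D$ of $\{J=0\}$ that projects onto both factors.

*Step 2: The kernel and cokernel along $\mathcal D$.* Let $h\ge1$ be the generic dimension of $\operatorname{Hom}(V,W)$ on $\mathcal D$, and let $\gamma$ be the generic rank vector. At a generic point of $\mathcal D$, each of $V$ and $W$ is individually generic. Lemma 1, (7), and (8) give $g(\gamma)\le0$. Hence

$$N-1+h\le\dim\mathcal Z_\gamma\le N.$$

So $h=1$, and the triples over $\mathcal D$ are dense in $\mathcal Z_\gamma$.

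Take a generic $(V,W,\phi)\in\mathcal Z_\gamma$, and let $K,M,Q$ be the kernel, image, and cokernel of $\phi$. By (Q2),

$$\operatorname{Ext}(K,M)=\operatorname{Ext}(M,Q)=0.$$

We also have $\operatorname{Ext}(K,Q)=0$. To see this, take any pair with $J\ne0$. By (Q2), it has a subrepresentation and a quotient with the dimensions of $K$ and $Q$, and their Ext vanishes by (Q1). By (Q3), our $(K,Q)$ is a generic pair of those dimensions, so its Ext vanishes too.

The exact sequences of (Q1) now give $\operatorname{Ext}(V,Q)=0$ and surjections

$$\operatorname{Ext}(M,M)\twoheadrightarrow\operatorname{Ext}(V,M)\twoheadrightarrow\operatorname{Ext}(V,W). \tag{10}$$

The last space is one-dimensional. Represent a nonzero functional on it as $(R_l)\mapsto\sum_l\operatorname{tr}(\Lambda_lR_l)$, where

$$\sum_l\Lambda_lW_l=0,\qquad\sum_lV_l\Lambda_l=0.$$

Factor $\phi_x=\iota_x\pi_x$ through $M(x)$. By (10), the matrices $\bar\Lambda_l=\pi_1\Lambda_l\iota_2$ are not all zero. They satisfy $\sum_lM_l\bar\Lambda_l=0$ and $\sum_l\bar\Lambda_lM_l=0$.

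*Step 3: The quadratic term does not vanish.* Put

$$T_l=W_l\phi_1=\phi_2V_l=\iota_2M_l\pi_1,\qquad\kappa=\sum_l\operatorname{tr}(\Lambda_lT_l^2).$$

Suppose that $\kappa=0$ throughout the open subset of $\mathcal Z_\gamma$ where Hom is one-dimensional. This subset is preserved by each of the following operations.

- A change of basis $R$ in $V(1)$ replaces $(T_l,\Lambda_l)$ by $(T_lR,R^{-1}\Lambda_l)$. Thus $\operatorname{tr}(R\sum_lT_l\Lambda_lT_l)=0$ for all invertible $R$, and $\sum_lT_l\Lambda_lT_l=0$.
- Scaling arrow $l$ by $c\neq0$ in both representations replaces $(T_l,\Lambda_l)$ by $(cT_l,\Lambda_l/c)$. Thus each $T_l\Lambda_lT_l=0$.
- Adding $c$ times arrow $j\ne l$ to arrow $l$ replaces $T_l$ by $T_l+cT_j$ and leaves $\Lambda_l$ unchanged.

Together, these give

$$(M_l+cM_j)\,\bar\Lambda_l\,(M_l+cM_j)=0\qquad\text{for all }j,l,c.$$

The representation $M$ is generic by (Q3). If $\gamma_1\le\gamma_2$, then $M_l+cM_j$ is injective for small $c$, so $\bar\Lambda_lM_j=0$ for all $j,l$. The generic block row $[M_1\ \cdots\ M_w]$ is surjective or injective. If it is surjective, every $\bar\Lambda_l$ vanishes. If it is injective, the relation $\sum_lM_l\bar\Lambda_l=0$ gives the same conclusion. The case $\gamma_1>\gamma_2$ follows by transposition.

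This contradicts Step 2, so $\kappa\ne0$ generically on $\mathcal Z_\gamma$.

*Step 4: Splitting the double root.* The adapted bases in (Q3) parametrize $\mathcal Z_\gamma$ over $\mathbb R$, so its real points are Zariski dense. Choose a real point $(V^0,W^0,\phi^0)$ with one-dimensional Hom and $\kappa\ne0$. Write (6) as

$$\Theta(\phi)\triangleq\partial_{V,W}\phi-(W_l\phi_1\phi_2V_l)_l=0.$$

Put $\phi=\xi\phi^0+\psi$, with $\psi$ in a fixed complement of $\phi^0$. By the implicit function theorem, the components of $\Theta=0$ in the range of $\partial_{V^0,W^0}$ determine an analytic function $\psi(\xi,V,W)$. It vanishes at $\xi=0$, and it is $O(\xi^2)$ at $(V^0,W^0)$. The one remaining equation has the form

$$\xi\,\rho(\xi,V,W)=0,\qquad\rho(\xi,V^0,W^0)=-\kappa\xi+O(\xi^2).$$

Since $\kappa\ne0$, the function $\rho$ has a real root $\xi(V,W)$ for all nearby real $(V,W)$. If this root is zero, then $\Theta=O(\xi^2)$ along the curve $\xi\mapsto\xi\phi^0+\psi$. The tangent to that curve is then a null vector of $\partial_{V,W}$, so $J(V,W)=0$.

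Hence every nearby real pair with $J\ne0$ has a second real solution. These pairs form a nonempty open set, which is Zariski dense. The instances with a second complex solution form a constructible set containing it, and so include all generic instances. ∎

## APPENDIX C: PROOF OF LEMMA 4

Put $j=\dim S$, $a_l=\dim F_lS$, $a=\frac1L\sum_la_l$, and $\lambda=La/j$. The $F_l$ have no common null vector, so $\lambda\ge1$. We must show that $\lambda>(L-1)p/k$. This is immediate if $\lambda\ge Lp/k$ or $\lambda>L-1$.

In the remaining case, $j<k$ and

$$\lambda'\triangleq\frac{L(p-a)}{k-j}>\frac{Lp}{k}.$$

For a fixed $S$, the condition $\dim F_lS=a_l$ has codimension $(j-a_l)(p-a_l)$. The subspace $S$ has $j(k-j)$ parameters. Genericity and convexity therefore give

$$L(j-a)(p-a)\le\sum_l(j-a_l)(p-a_l)\le j(k-j),$$

or equivalently $(L-\lambda)\lambda'\le L$. Since $1\le\lambda\le L-1$, we have $\lambda(L-\lambda)\ge L-1$. Thus

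$$\lambda\ge\frac{L-1}{L}\,\lambda'>\frac{(L-1)p}{k}.\qquad∎$$
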